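# How much sparse data can two different dictionaries share?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a dictionary with $m$ columns satisfying the spark condition, sparse dictionary learning is known to have a unique solution once every $k$-element support carries about $k\binom mk$ codes in general position. This count comes from the pigeonhole principle and looks like an artifact of the proof. We show that most of it is real. For prime $m$, we exhibit two explicit Fourier dictionaries, each satisfying the spark condition, that have no column in common and yet share $\binom mk^2/m$ sparse signals. For all $m\ge 2k$, we determine up to a polynomial factor how thinly the codes must be spread over hyperplanes to force uniqueness. The critical fraction is $\binom{2k}{k}/\binom mk$, so the pigeonhole bound can be improved by a factor of about $4^k$ and no more. The obstruction survives extra measurements and, with a further exponential loss in $k$, exact general position.

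## I. Introduction

Sparse dictionary learning [1] explains a dataset by writing each of its points as
$$\mathbf y=A\mathbf a,$$
where the dictionary $A\in\mathbb R^{n\times m}$ is fixed and the code $\mathbf a$ is *$k$-sparse*, meaning that it has at most $k$ nonzero entries. The columns of $A$ are then read as features underlying the data. This reading is justified only when no other dictionary explains the data equally well.

Following Hillar and Sommer [2], we say that $\{A\mathbf a_i\}$ has a *unique sparse coding* if, whenever $A\mathbf a_i=B\mathbf b_i$ for all $i$ with $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$, we have
$$A=BPD\quad\text{and}\quad \mathbf b_i=PD\mathbf a_i$$
for a permutation matrix $P$ and an invertible diagonal matrix $D$. Nothing is assumed about $B$. The assumption on $A$ is the *spark condition*: every $2k$ of its columns are linearly independent. Throughout, $2\le k\le m/2$.

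Two very different sample sizes appear in [2]. For a fixed $A$, drawing $k+1$ random codes on each support gives uniqueness almost surely. If the codes are only known to be in *general position*, so that any $k$ or fewer on one support are independent, the proof uses $k\binom mk$ on each support, and $k\binom mk^2$ in all. The second binomial coefficient arises because each of the $\binom mk$ subspaces spanned by $k$ columns of $B$ might absorb a few of the samples from a given subspace of $A$.

For this factor to be needed, a single matrix $B$, with only $nm$ entries, would have to meet every subspace of $A$ in nearly $\binom mk$ different places. Two $k$-dimensional subspaces of $\mathbb R^n$ ordinarily meet only at the origin when $n\ge 2k$, so a count of parameters suggests that no such $B$ exists. We ask whether one does. To make the question precise, we isolate the one property of the codes that the pigeonhole argument uses.

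**Definition 1.** A *design* assigns to each $k$-element set $S\subseteq\{1,\dots,m\}$ a nonempty finite set $X_S$ of nonzero vectors in the coordinate subspace $\mathbb R^S$. Its *spread* is the largest $\Delta$ such that, for every $S$, each proper subspace of $\mathbb R^S$ contains at most $|X_S|/\Delta$ members of $X_S$. The design is *ambiguous* if some $A$ satisfying the spark condition maps it to a dataset without a unique sparse coding.

A design with $s$ codes in general position on each support has spread at least $s/(k-1)$. The argument of [2] shows that a design with spread greater than $\binom mk$ is never ambiguous.

**Problem 1.** Find the supremum $\Delta^*(m,k)$ of the spreads of ambiguous designs. Likewise, find the largest number $s^*(m,k)$ such that an ambiguous design can consist of that many codes in general position on every support.

The answer is governed by the ratio
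$$R=\binom mk\Big/\binom{2k-1}{k}.$$

**Theorem 1.** *For all $2\le k\le m/2$,*
$$m^{-16}R\;\le\;\Delta^*(m,k)\;\le\;R+k^2 .$$
*When $m$ is prime, the lower bound improves to $2R/m$. When $k$ is fixed and $m\to\infty$, we have $\Delta^*(m,k)=\Theta(m^{k-1})$.*

| Quantity on each support | Ambiguity is possible at | Uniqueness is guaranteed above |
|---|---|---|
| spread | $m^{-16}R$ | $R+k^2$ |
| spread, $m$ prime | $2R/m$ | $R+k^2$ |
| spread, $k$ fixed | order $m^{k-1}$ | $\binom mk-\binom{m-k}k$ |
| codes in general position | $m^{-22}(4/27)^k\binom mk$ | $(k-1)(R+k^2)$ |

*Table I. Bounds proved in this paper. The pigeonhole argument guarantees uniqueness above $\binom mk$ in the first three rows and above $(k-1)\binom mk$ in the last.*

The last row shows that $s^*(m,k)=\binom mk^{1-o(1)}$ whenever $k$ and $m/k$ both grow. In this sense the square in $k\binom mk^2$ cannot be removed. The two bounds in that row still differ by about $(27/16)^k$, a gap that we do not close. Our lower bounds concern guarantees for *all* codes in general position, or with a given spread. They do not exclude small, specially chosen sets of codes that work for every $A$.

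Earlier work has mostly given sufficient conditions. Aharon, Elad and Bruckstein [3] use $k+1$ samples per support, under a nondegeneracy hypothesis that involves samples from different supports. Garfinkle and Hillar [4] reduce the number of supports to $m$ and allow noise, but still require more than $(k-1)\binom mk$ codes on each. Since an ambiguity persists when supports are discarded, our lower bounds apply to their theorem as well. Peng, Kleinberg and Garg [5] compare dictionaries of different sizes, assuming that no finite union of proper subspaces covers the codes on a support.

The closest negative result is due to Cohen and Gillis [6]. For invertible dictionaries with $k=m-1$, they construct ambiguous data with $m(m-2)$ samples in general position per support. In that setting the subspaces are hyperplanes, which are forced to meet. Awasthi and Vijayaraghavan [7] give ambiguous models with specially arranged supports. We know of no earlier superpolynomial lower bound for either quantity in Problem 1.

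For a concrete example, take $m=101$ and $k=10$. Let $A$ be the $20\times101$ real Fourier matrix of Theorem 3 below, and obtain $B$ by changing the signs of its sine rows. Both matrices satisfy the spark condition, and they have no column in common. Yet every support of $A$ carries more than $1.9\times10^{11}$ signals that are also $10$-sparse in $B$, and no hyperplane of that support contains more than $43{,}758$ of them. Our results place $\Delta^*(101,10)$ between $4.3\times10^6$ and $2.1\times10^8$, whereas the pigeonhole bound is about $1.9\times10^{13}$.

Section II proves the upper bounds. The ambiguous designs are described in Section III and verified in Section IV, which ends with the proof of Theorem 1. Section V discusses the results, and the Appendix proves two lemmas about rational functions.

## II. A sharper uniqueness theorem

We write $[m]=\{1,\dots,m\}$, and $\operatorname{Span}\{A_S\}$ for the span of the columns of $A$ indexed by $S$. We use one result from [2].

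**Lemma 1** ([2, Lemma 1]). *Let $A,B\in\mathbb R^{n\times m}$, where $A$ satisfies the spark condition. If for every $k$-set $S$ there is a $k$-set $T$ with $\operatorname{Span}\{A_S\}=\operatorname{Span}\{B_T\}$, then $A=BPD$ for a permutation matrix $P$ and an invertible diagonal matrix $D$.*

**Theorem 2.** *Suppose that every $r$ columns of $A$ are independent, where $2k\le r\le m$. A design is mapped by $A$ to a dataset with a unique sparse coding if its spread exceeds either of the numbers*
$$\binom mk-\binom{m-k}{k},\qquad \frac{\binom mk}{\binom{r-1}{k}}+(k+1)(r-k-1).$$

*Proof.* Let $\Delta$ be the spread, and fix another coding, with dictionary $B$. For each sample $\mathbf y$, choose a $k$-set $T(\mathbf y)$ containing the support of its code in $B$. Call $S$ *matched* if $\operatorname{Span}\{A_S\}=\operatorname{Span}\{B_T\}$ for some $k$-set $T$. If every support is matched, Lemma 1 gives $A=BPD$, and the spark condition then gives $\mathbf b_i=PD\mathbf a_i$. So suppose that some support is unmatched. We show that $\Delta$ is at most each of the two numbers.

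Both arguments bound an average over all supports and observe that every matched support contributes at least its share. The bound then passes to the unmatched supports, however few they are. Both also use the fact that a subspace of dimension $u<r$ contains at most $u$ columns of $A$.

*First bound.* Fix a $k$-set $T$. Choose $k$ columns of $A$ in turn, each outside the span of $B_T$ and the columns already chosen. At step $i$ this span has dimension at most $k+i-1<r$, so there are at least $m-k-i+1$ choices. Hence at least $\binom{m-k}k$ sets $S$ satisfy $\operatorname{Span}\{A_S\}\cap\operatorname{Span}\{B_T\}=0$.

On average over $S$, therefore, at most $K=\binom mk-\binom{m-k}k$ sets $T$ give a nonzero intersection. If $S$ is matched to $T_0$, all $K$ sets $T$ that meet $T_0$ do so. Thus some unmatched $S$ has at most $K$ nonzero intersections. They are proper subspaces of $\operatorname{Span}\{A_S\}$ and cover its samples, so $\Delta\le K$.

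*Second bound.* Order $[m]$ uniformly at random, and let $U_u$ be the set of the first $u$ elements. A given $k$-set lies in $U_u$ with probability
$$\rho_u=\binom uk\Big/\binom mk=\binom{m-k}{u-k}\Big/\binom mu .$$
Let $\tau_S$ be the least $u$ with $\operatorname{Span}\{A_S\}\subseteq\operatorname{Span}\{B_{U_u}\}$, or $\infty$ if there is none. For $k\le u<r$, at most $\binom uk$ supports have $\tau_S\le u$, so the average of $\Pr(\tau_S\le u)$ over all $S$ is at most $\rho_u$. A matched $S$ has $\Pr(\tau_S\le u)\ge\rho_u$. Consequently,
$$\operatorname*{avg}_{S\text{ unmatched}}\Pr(\tau_S\le u)\le\rho_u\qquad(k\le u<r).\tag{1}$$

Now fix an unmatched $S$, so that $\tau_S>k$ for every ordering. Define a second law $\Pr'$ on orderings. Choose $\mathbf a\in X_S$ uniformly, and then choose a uniform ordering among those that list $T(A\mathbf a)$ first. Let $\psi(U)$ be the fraction of $\mathbf a\in X_S$ with $T(A\mathbf a)\subseteq U$. For $|U|=u\ge k$,
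$$\Pr{}'(U_u=U)=\frac{\psi(U)}{\binom{m-k}{u-k}}=\frac{\psi(U)}{\rho_u}\Pr(U_u=U).$$
If $\operatorname{Span}\{B_U\}$ does not contain $\operatorname{Span}\{A_S\}$, the codes counted by $\psi(U)$ lie in a proper subspace, so $\psi(U)\le1/\Delta$. Given $U_u$, the next element is uniform among the remaining ones under both laws. It follows that
$$\Pr{}'(\tau_S=u+1)\le\frac{\Pr(\tau_S=u+1)}{\Delta\rho_u},\qquad \Pr{}'(\tau_S>r-1)\le\frac1{\Delta\rho_{r-1}}.$$
These events, for $k\le u\le r-2$, cover all orderings. Adding their probabilities, averaging over unmatched $S$, and applying (1) gives
$$\Delta\le\frac1{\rho_{r-1}}+\sum_{u=k}^{r-2}\frac{\rho_{u+1}}{\rho_u}.$$
Each of the $r-k-1$ summands equals $(u+1)/(u+1-k)\le k+1$. ∎

## III. Statements of ambiguity theorems

Our first construction is explicit. Its dictionaries consist of points on the curve
$$\gamma(\theta)=\big(1,\cos\theta,\sin\theta,\dots,\cos(k-1)\theta,\sin(k-1)\theta,\cos k\theta\big)^{\top}\in\mathbb R^{2k}.$$

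**Theorem 3.** *Let $m$ be prime, put $\theta_j=1+2\pi j/m$, and let $A$ and $B$ have columns $A_j=\gamma(\theta_j)$ and $B_j=\gamma(-\theta_j)$ for $j\in[m]$.*

(a) *Both matrices satisfy the spark condition, and no column of $A$ is parallel to a column of $B$.*

(b) *For $k$-sets $S$ and $T$, the space $\operatorname{Span}\{A_S\}\cap\operatorname{Span}\{B_T\}$ is a line if $\sum_{s\in S}s\equiv\sum_{t\in T}t\pmod m$, and is zero otherwise.*

(c) *Choose a nonzero signal on each of these lines. Their codes in $A$ form an ambiguous design with exactly $\binom mk/m$ codes on every support, at most $\binom{2k-2}{k}$ of which lie in any proper subspace. For $k\le3$, they are in general position.*

For $k=2$, the theorem gives two disjoint sets of $m$ points in three-dimensional space, neither containing four coplanar points. Every line through two points of one set meets $(m-1)/2$ lines through two points of the other, possibly at infinity.

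One might suspect that this behavior requires a prime $m$, or the smallest possible number $n=2k$ of measurements, or some departure from general position when $k$ is large. The next theorem removes all three restrictions. Put
$$\varphi(x)=x^x/(x-1)^{x-1}\qquad(x>1).$$
This function is increasing, satisfies $\varphi(x)\le ex$, and has $\varphi(2)=4$ and $\varphi(3)=27/4$.

**Theorem 4.** *Let $g\ge1$ be an integer with $n=2k+g-1\le m$, and put $G=g(g+1)/2$. For each property below, there are a design with that property and an $n\times m$ matrix $A$, every $n$ columns of which are independent, such that the resulting dataset has no unique sparse coding.*

(a) *The spread is at least $m^{-16g^3}R$.*

(b) *Every $X_S$ consists of $s$ codes in general position, where $s\ge m^{-22g^3}\varphi(G+2)^{-k}\binom mk$.*

**Corollary 1.** *We have*
$$m^{-22}\Big(\frac4{27}\Big)^k\binom mk\le s^*(m,k)\le(k-1)(R+k^2).$$
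*In particular, $s^*(m,k)=\binom mk^{1-o(1)}$ as $k\to\infty$ and $m/k\to\infty$. For $k=2$ and $k=3$, we have $s^*(m,k)=\Theta(m^{k-1})$.*

**Corollary 2.** *If $k\to\infty$ and $m/k\to\lambda\in[2,\infty)$, then*
$$\Delta^*(m,k)^{1/k}\longrightarrow\varphi(\lambda)/4 ,$$
*which exceeds $1$ exactly when $\lambda>2$. The limit is unchanged if the spark condition is strengthened to the independence of every $2k+o((k/\log k)^{1/3})$ columns.*

## IV. Proofs of ambiguity theorems

Both constructions come from partial fractions. For a finite set $X\subset\mathbb C$, write
$$f_X(z)=\prod_{x\in X}\frac1{z-x}=\sum_{x\in X}\frac{w_x}{z-x},\qquad w_x=f_{X\setminus\{x\}}(x)\ne0 .$$
When $|X|=2k$, expanding at infinity gives
$$\sum_{x\in X}w_xx^{i}=0\quad(0\le i\le 2k-2),\qquad \sum_{x\in X}w_xx^{2k-1+i}=h_i(X)\quad(i\ge0).\tag{2}$$
Here $h_i$ is the complete homogeneous symmetric polynomial of degree $i$, with $h_0=1$. By Newton's identities, $h_i(X)$ is determined by the first $i$ power sums of $X$.

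Our codes will be rescaled lists of values of the functions $f_T$. To control their spread we need the following fact, proved in the Appendix.

**Lemma 2** (Main Lemma). *Let $\Omega\subset\mathbb C$ be finite and $\ell\ge1$. A $d$-dimensional space of rational functions contains $f_T$ for at most $\binom{\ell+d-1}{\ell}$ of the $\ell$-subsets $T\subseteq\Omega$.*

**Definition 2.** A family of codes $\mathbf a^T\in\mathbb R^S$, indexed by $\ell$-sets $T\subset\mathbb C$, is *faithful* if, whenever $k$ or fewer of the functions $f_T$ are linearly independent, so are the corresponding codes.

If some codes of a faithful family lie in a proper subspace of $\mathbb R^S$, their functions span at most $k-1$ dimensions. By Lemma 2,
$$\text{a proper subspace contains at most }\tbinom{\ell+k-2}{\ell}\text{ codes of a faithful family.}\tag{3}$$

*Proof of Theorem 3.* Take $2k$ angles $\theta$ that are distinct modulo $2\pi$, and let $X$ be the set of numbers $x=e^{\mathrm i\theta}$. Over $\mathbb C$, we may replace the coordinates of $\gamma$ by $x^{j}$ for $|j|\le k-1$, together with $x^k+x^{-k}$.

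The first $2k-1$ of these rows have full rank, being Vandermonde up to column scaling. By (2), their kernel is spanned by $(x^{k-1}w_x)_{x\in X}$. The last row takes this vector to
$$\sum_x w_xx^{2k-1}+\sum_x\frac{w_x}{x}=1-f_X(0)=1-\prod_{x\in X}x^{-1}.$$
Thus the $2k$ vectors $\gamma(\theta)$ are dependent exactly when the angles sum to $0$ modulo $2\pi$. In that case their only relation, up to scale, is $(x^{k-1}w_x)$.

Since $\pi$ is irrational, the $2m$ angles $\pm\theta_j$ are distinct modulo $2\pi$, and no $2k$ of the $\theta_j$ sum to a multiple of $2\pi$. This proves (a). The angles $\theta_s$ for $s\in S$ and $-\theta_t$ for $t\in T$ sum to $2\pi(\sum s-\sum t)/m$, which proves (b). Translating $T$ by $1$ modulo $m$ adds $k$ to its sum. As $k$ is invertible modulo $m$, each residue is the sum of exactly $\binom mk/m$ sets $T$.

Fix $S$. Put $\omega=e^{\mathrm i}$, $\zeta=e^{2\pi\mathrm i/m}$ and $T'=\{\zeta^{-t}:t\in T\}$. The set $X$ consists of the numbers $\omega\zeta^s$ and $\omega^{-1}\zeta^{-t}$. Hence the code belonging to $T$ is a nonzero complex multiple of
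$$\big(\lambda_s f_{T'}(\omega^2\zeta^s)\big)_{s\in S},$$
where the nonzero numbers $\lambda_s$ do not depend on $T$. We claim that this family is faithful.

Take $j\le k$ independent functions $f_{T'}$. Multiplication by $z^m-1$ turns them into polynomials of degree $m-k$ over $\mathbb Q(\zeta)$. By elimination over this field, their span has a basis $F_1,\dots,F_j$ with lowest terms $z^{e_1},\dots,z^{e_j}$, where $0\le e_1<\dots<e_j<m$. For distinct $s_1,\dots,s_j\in S$,
$$\det\big(F_a(z\zeta^{s_b})\big)_{a,b}=z^{e_1+\dots+e_j}\Big(\det(\zeta^{e_as_b})_{a,b}+O(z)\Big).$$
Chebotarev's theorem states that, for prime $m$, every square submatrix of $(\zeta^{ab})_{a,b\in\mathbb Z/m}$ is nonsingular; see [8]. The left side is therefore a nonzero polynomial with algebraic coefficients. It does not vanish at $\omega^2=e^{2\mathrm i}$, which is transcendental by Lindemann's theorem. This proves the claim.

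Two distinct functions $f_{T'}$ are independent, so the codes are distinct, and (3) gives the bound in (c). The same observation gives general position for $k=2$. For $k=3$, two triples with the same sum share at most one element. Among any three of the functions, each therefore has a pole that the other two lack, so the three are independent. ∎

For Theorem 4, the single condition on a sum becomes $g$ conditions on power sums. We reserve a few columns of $B$ to cancel the dependence of these power sums on $S$. Set $q=\lfloor m/k\rfloor\ge2$, let $L$ be the least integer with $q^L\ge m^{g+1}$, and define
$$\kappa=g^2L,\qquad \ell=k-\kappa,\qquad m'=m-q\kappa .\tag{4}$$

**Lemma 3.** *With the parameters (4), suppose that $\ell\ge1$. Let $\Omega$ be a set of $m'$ positive reals, and let $\mathcal F$ be a nonempty family of $\ell$-subsets of $\Omega$, all having the same first $g$ power sums. Then there are $A,B\in\mathbb R^{n\times m}$, where $n=2k+g-1$, such that:*

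(i) *every $n$ columns of $A$ are independent, and no column of $A$ is a multiple of a column of $B$;*

(ii) *every $k$-set $S$ carries a faithful family of codes $\mathbf a^T\in\mathbb R^S$, $T\in\mathcal F$, for which each $A\mathbf a^T$ is a combination of $k$ columns of $B$.*

*Proof.* For $i\in[g]$ and $0\le j<L$, fix a set $E_{ij}$ of $g$ positive reals. Take these sets disjoint from one another and from $\Omega$, and let $E$ be their union. Let $\delta>0$ be small. We impose only finitely many conditions on $\delta$, each valid for all sufficiently small values.

The map from $g$ real numbers to their first $g$ power sums has nonzero Jacobian wherever the numbers are distinct. By the inverse function theorem, for each digit $d\in\{0,\dots,q-1\}$ there is a set $E_{ij}^d$ near $E_{ij}$ with the following property. Its $i$th power sum is smaller than that of $E_{ij}$ by $\delta^i d\,q^j$, and its other power sums of degree at most $g$ are unchanged.

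Given $S$, write each integer $\sum_{s\in S}s^i<m^{g+1}\le q^L$ in base $q$ as $\sum_jd_{ij}q^j$. Let $E(S)$ be the union of the sets $E_{ij}^{d_{ij}}$. For $T\in\mathcal F$, the set
$$X=\delta S\cup E(S)\cup T$$
has $k+\kappa+\ell=2k$ elements, and its first $g$ power sums equal those of $E\cup T$. They depend on none of $S$, $T$ and $\delta$. With $\nu(x)=(1,x,\dots,x^n)^\top$, equation (2) gives
$$\sum_{x\in X}w_x\nu(x)=\eta:=(0,\dots,0,1,h_1(X),\dots,h_g(X))^\top .\tag{5}$$
The vector $\eta$ is the same for all $S$, $T$ and $\delta$. Its last coordinate is positive, since the elements of $X$ are positive.

Choose a linear map $\Pi:\mathbb R^{n+1}\to\mathbb R^n$ with kernel $\mathbb R\eta$, and set $A_s=\Pi\nu(\delta s)$ for $s\in[m]$. Let the columns of $B$ be the vectors $\Pi\nu(x)$, where $x$ runs over $\Omega$ and all the sets $E_{ij}^d$. There are at most $m'+q\kappa=m$ of these, and we pad with zero columns.

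If $n$ columns of $A$, indexed by $J$, are dependent, then $\eta$ lies in the span of the independent vectors $\nu(\delta s)$, $s\in J$. It is then orthogonal to the coefficient vector of $\prod_{s\in J}(z-\delta s)$. As $\delta\to0$, this inner product tends to the last coordinate of $\eta$, so the dependence is impossible for small $\delta$. Also, the first two coordinates of $\eta$ vanish, so no nontrivial combination of $\nu(\delta s)$ and $\nu(x)$ with $x\ne\delta s$ lies in $\mathbb R\eta$. This proves (i).

Put $\mathbf a^T=(w_{\delta s})_{s\in S}$. Applying $\Pi$ to (5) expresses $A\mathbf a^T$ through the $k$ columns of $B$ indexed by $E(S)\cup T$. Moreover, $w_{\delta s}=\lambda_sf_T(\delta s)$, where $\lambda_s\neq0$ does not depend on $T$.

To check faithfulness, take $j\le k$ independent functions $f_T$. They are analytic at $0$, so their span has a basis $F_1,\dots,F_j$ with distinct lowest Taylor terms $z^{e_1},\dots,z^{e_j}$. For distinct $s_1,\dots,s_j\in S$,
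$$\det\big(F_a(\delta s_b)\big)_{a,b}=\delta^{e_1+\dots+e_j}\Big(\det(s_b^{e_a})_{a,b}+O(\delta)\Big).$$
By Descartes' rule of signs, a nonzero real polynomial with at most $j$ terms has fewer than $j$ positive roots. Hence $\det(s_b^{e_a})\ne0$, and (ii) holds for small $\delta$. ∎

For general position we need many sets of integers, of moderate size, whose functions are $k$-wise independent. The next lemma supplies them, and is also proved in the Appendix.

**Lemma 4.** *Let $1\le\ell\le k$, $\ell\le m'\le m$ and $1<\mu\le2$, and put $M=\lceil2km^2\mu^k\rceil$. There are a set $\Omega\subseteq[M]$ of size $m'$ and a family of at least*
$$\frac1{8m}\Big(\frac{\mu-1}{\mu^2}\Big)^k\binom{m'}{\ell}$$
*of its $\ell$-subsets $T$ such that any $k$ or fewer of the functions $f_T$ are linearly independent.*

*Proof of Theorem 4.* Use the parameters (4). Since $q^L\le m^{g+2}$ and $em/k\le e(q+1)\le q^4$,
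$$(em/k)^\kappa\le m^{4g^2(g+2)}\le m^{12g^3}.\tag{6}$$

If $\ell\le0$, then $\binom mk\le(em/k)^k\le m^{12g^3}$, and both asserted bounds are less than $1$. Take any Vandermonde matrix $A$ with distinct nodes, and let $X_S$ consist of the standard basis vector indexed by $\min S$. The last column of $A$ is never used, so the coding is not unique.

Now let $\ell\ge1$, and note that $m'/\ell\ge m/k$. The entropy bounds
$$\frac{\varphi(a/c)^c}{a+1}\le\binom ac\le\varphi(a/c)^c,$$
together with (6), give
$$\binom{m'}{\ell}\ge\frac{\varphi(m/k)^{k-\kappa}}{m+1}\ge m^{-14g^3}\binom mk .\tag{7}$$

For (a), take $\Omega=[m']$. The $i$th power sum of an $\ell$-subset is a positive integer at most $m^{i+1}$. So the list of the first $g$ power sums takes at most $m^{G+g}\le m^{2g^3}$ values. Let $\mathcal F$ be a largest class of subsets with the same list. By (7), $|\mathcal F|\ge m^{-16g^3}\binom mk$. Lemma 3 provides a dataset with two inequivalent codings. By (3), its design has spread at least
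$$|\mathcal F|\Big/\binom{\ell+k-2}{\ell}\ge|\mathcal F|\Big/\binom{2k-1}k\ge m^{-16g^3}R.$$

For (b), begin with the family of Lemma 4 for $\mu=(G+2)/(G+1)$. Here $M\le m^4\mu^k$, and the list of power sums takes at most $m^gM^G$ values. A largest class $\mathcal F$ therefore satisfies
$$|\mathcal F|\ge\frac{1}{8m^{1+g+4G}}\Big(\frac{\mu-1}{\mu^{G+2}}\Big)^k\binom{m'}\ell\ge m^{-8g^3}\varphi(G+2)^{-k}\binom{m'}{\ell}.$$
Apply (7) and Lemma 3. The resulting codes are faithful, and hence in general position. ∎

It remains to assemble the bounds.

*Proof of Theorem 1.* The upper bound is Theorem 2 with $r=2k$, and the lower bound is Theorem 4(a) with $g=1$. For prime $m$, Theorem 3 gives spread at least
$$\frac{\binom mk}{m\binom{2k-2}k}=\frac{2k-1}{k-1}\cdot\frac Rm\ge\frac{2R}m .$$

Finally, fix $k$. The first bound of Theorem 2 is $O(m^{k-1})$. By the prime number theorem, there is a prime $p\ge m$ with $p-m=o(m)$. Take the dictionaries of Theorem 3 with $p$ columns, and delete the last $p-m$ columns of each, along with the signals that use them.

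At most $p^{k-2}$ sets $T$ have a prescribed sum and contain a prescribed element. Each remaining support thus keeps at least
$$\binom pk\Big/p-(p-m)p^{k-2}=\Omega(m^{k-1})$$
codes, of which at most $\binom{2k-2}k$ lie in any proper subspace. ∎

*Proofs of Corollaries 1 and 2.* The inequalities in Corollary 1 follow from Theorem 4(b) with $g=1$ and from $s^*\le(k-1)\Delta^*$. When $k$ and $m/k$ both grow, $k+\log m=o(k\log(m/k))$, which gives the exponent $1-o(1)$. For $k\le3$, the codes in the preceding proof are in general position by Theorem 3(c).

In Corollary 2, the entropy bounds give $R^{1/k}\to\varphi(\lambda)/4\geq1$. The claim follows from Theorems 1 and 4(a), since $m^{16g^3}=e^{o(k)}$ in the stated range. ∎

## V. Discussion

We have determined, up to polynomial factors, how well spread sparse codes must be to identify every dictionary satisfying the spark condition. Two questions remain. We do not know whether the constant $27/4$ in Corollary 1 can be lowered to $4$. Also, Theorem 4 gives no information when the number of extra measurements is comparable to $k$.

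*Sources of the methods:* The rule that $2k$ points of $\gamma$ are dependent when their angles sum to zero is a case of the classical group law on certain curves of degree $d+1$ in projective $d$-space. Cosets on such curves are extremal for the orchard problem, as shown by Green and Tao [9] and by Lin and Swanepoel [10]. Theorem 3 borrows this idea, using two cosets that have no dependent $2k$-sets separately and many together. Related dependencies are studied as ambiguities of sensor arrays [11].

The random ordering in Theorem 2 is modeled on Lubell's proof of Sperner's theorem [12]. Finding equal power sums by pigeonhole is the standard argument in the Prouhet–Tarry–Escott problem. Lemma 2 is an elementary bound on minimum-weight codewords, for which we claim no novelty; see [13] for related bounds. Lemma 4 uses the deletion method [14], together with a rigidity argument in the spirit of Mori's bend-and-break.

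*Consequences for data analysis:* In Theorem 3, draw a support uniformly and then draw one of its codes uniformly. The resulting distribution of signals is identical for $A$ and for $B$, so no amount of data distinguishes the two models. Exact reconstruction, the spark condition for both dictionaries, uniformly random supports, and exponentially small mass on every hyperplane thus do not together ensure that even one learned feature is correct.

The examples are highly structured, and we have not controlled their conditioning. They are consistent with the recovery theorem of [5], which assumes restricted isometry bounds and codes with densities. They show that nondegeneracy checked one support at a time is a much weaker hypothesis than genericity of the codes as a whole.

## Appendix: Linear relations among reciprocal polynomials

*Proof of Lemma 2.* We may assume that the space is spanned by functions $f_T$. A nonzero member has only simple poles, all in $\Omega$, and is $O(z^{-\ell})$ at infinity. It therefore has at least $\ell$ poles. Passing to vectors of residues, it suffices to prove the following statement:

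*If $W\subseteq\mathbb C^\Omega$ has dimension at most $d$ and all its nonzero vectors have at least $\ell$ nonzero entries, then at most $\binom{\ell+d-1}{\ell}$ sets of size $\ell$ are supports of vectors in $W$.*

This is clear for $W=0$ and for $\ell=1$. Otherwise we use induction on $\ell+d$. Choose a coordinate that does not vanish identically on $W$. The supports avoiding it come from a subspace of dimension at most $d-1$, so there are at most $\binom{\ell+d-2}{\ell}$ of them.

Deleting that coordinate leaves a space of dimension at most $d$ whose nonzero vectors have at least $\ell-1$ nonzero entries. So at most $\binom{\ell+d-2}{\ell-1}$ supports contain the coordinate. The two bounds add to $\binom{\ell+d-1}{\ell}$. ∎

For Lemma 4, we first show that a linear relation leaves little freedom in the positions of the poles. Given $\mathbf x$ with distinct coordinates, call distinct $\ell$-sets of indices $T_1,\dots,T_j$ a *circuit* if the functions
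$$f_i(z)=\prod_{u\in T_i}(z-x_u)^{-1}$$
are dependent while every proper subfamily is independent. Necessarily $j\ge3$.

Let $v$ be the size of the union of the $T_i$. Clearing denominators turns the $f_i$ into polynomials $Q_i$ of degree $v-\ell$. In a circuit, $j-1$ of these are independent, so $v\ge\ell+j-2$.

**Lemma 5.** *Let $T_1,\dots,T_j$ be distinct $\ell$-sets with union $[v]$, where $3\le j\le k$ and $\ell+j-2\le v\le m$. Let $M\ge km$, and draw $\mathbf x$ uniformly from $[M]^v$. The probability that $\mathbf x$ has distinct coordinates and makes these sets a circuit is at most $(km/M)^{v-(\ell+j-2)}$.*

*Proof.* Let $Z\subseteq\mathbb C^v$ be the set where the $Q_i$ are dependent. It is defined by the $j\times j$ minors of their coefficient matrix, which have degree at most $km$. The set $Z^\circ$ of points with distinct coordinates that give a circuit is Zariski open in $Z$. We claim that
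$$\dim Z^\circ\le\ell+j-2.\tag{8}$$

On $Z^\circ$ there is a relation $\sum c_if_i=0$, unique up to scale, and none of its nonempty proper subsums is the zero function. So $Z^\circ$ is covered by the open subsets, indexed by $z_0\in\mathbb C$, on which $z_0$ is neither a pole nor a zero of any such subsum. Work on one of these subsets. Put $y_u=1/(x_u-z_0)$ and $\alpha_i=c_if_i(z_0)$, scaled so that $\alpha_1=1$. The $\alpha_i$ are regular functions of $\mathbf x$. With $z=z_0+t$, the relation becomes
$$\sum_{i=1}^j\alpha_i\prod_{u\in T_i}\frac1{1-y_ut}=0 .\tag{9}$$
The $\alpha_i$ sum to zero, but no nonempty proper subfamily of them does.

Fix such an $\alpha$, and fix $y_u$ for $u\in T_1$. We show that (9) has only finitely many solutions $\mathbf y\in\mathbb C^v$. Otherwise the solutions form a complex affine variety of positive dimension, which is unbounded. The Taylor coefficients of (9) in $t$ are homogeneous in $\mathbf y$. Normalizing an unbounded sequence of solutions and passing to a limit thus gives a solution $\mathbf y^*\ne0$ of (9) that vanishes on $T_1$.

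Let $I$ be the set of $i$ such that $\mathbf y^*$ vanishes on $T_i$. It contains $1$, and it is a proper subset of $[j]$ because the $T_i$ cover $[v]$. Letting $t\to\infty$ in (9) yields $\sum_{i\in I}\alpha_i=0$, a contradiction.

The map $\mathbf x\mapsto((x_u)_{u\in T_1},\alpha)$ therefore has finite fibers. Since $\alpha_1=1$ and $\sum\alpha_i=0$, its target has dimension $\ell+j-2$. This proves (8).

To count grid points, we use Bézout's inequality [15]. It states that a hypersurface of degree at most $d$ either contains an irreducible variety $Y$ or cuts it in components of dimension $\dim Y-1$ and total degree at most $d\deg Y$. Imposing the equations of $Z$ one at a time shows that its irreducible components satisfy
$$\sum_Y\deg(Y)\,(km)^{\dim Y}\le(km)^v .$$
Imposing the equations $\prod_{a\in[M]}(x_u-a)=0$ in the same way shows that $Y$ contains at most $\deg(Y)M^{\dim Y}$ points of $[M]^v$.

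By (8), the components meeting $Z^\circ$ have dimension at most $\ell+j-2$. Together they contain at most $(km)^v(M/km)^{\ell+j-2}$ grid points. Dividing by $M^v$ completes the proof. ∎

*Proof of Lemma 4.* Draw $x_1,\dots,x_{m'}$ independently and uniformly from $[M]$. They are distinct with probability at least $1-m^2/(2M)\ge3/4$. Independently, keep each $\ell$-subset of $[m']$ with probability
$$\beta=\frac1{4m}\Big(\frac{\mu-1}{\mu^2}\Big)^k .$$
If the $x_u$ are not distinct, keep nothing. With $N=\beta\binom{m'}\ell$, the expected number of kept sets is at least $3N/4$.

Consider circuits of $j\le k$ sets whose union has size $v=\ell+j-2+i$, where $i\ge0$. Choosing the first set, then the union, and then the other sets shows that there are at most
$$\binom{m'}\ell m^{v-\ell}\binom v\ell^{j-1}$$
candidates. The binomial theorem gives $\binom v\ell\le\mu^v(\mu-1)^{-\ell}$. By Lemma 5, the expected number of such circuits among the kept sets is at most
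$$N\,m^{j-2}\left(\frac{\beta\,\mu^{\ell+j-2}}{(\mu-1)^{\ell}}\right)^{j-1}\left(\frac{km^2\mu^{j-1}}{M}\right)^{i}\le N\,4^{-(j-1)}\,2^{-i}.$$
The sum over $j\ge3$ and $i\ge0$ is at most $N/6$.

In some outcome, then, the kept sets outnumber their circuits of size at most $k$ by at least $N/2$. In that outcome the $x_u$ are distinct. Delete one set from each such circuit, and take $\Omega=\{x_1,\dots,x_{m'}\}$. At least $N/2$ sets remain, and any $k$ or fewer of their functions are independent. ∎
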